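\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}^\beta_d}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\fl}{\lfloor\cdot\rfloor}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Optimal integer weights for superexpressive networks\\ with general analytic activations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every $\beta>0$, networks of a fixed architecture with activations $\{\sigma,\fl\}$ and integer weights of size $2^{O(\varepsilon^{-d/\beta})}$ are shown to approximate $\beta$-H\"older functions on $[0,1]^d$ uniformly within $\varepsilon$. This range is optimal, and $\sigma$ may be any member of a class containing the logistic function, $\tanh$, softplus, GELU, SiLU, $\arctan$ and $\sin$. With dyadic weights it is enough that $\sigma$ be analytic on an interval on which $\sup|\sigma^{(k)}|\geq\exp(-k^{O(1)})$. For networks that use $\sigma$ on that interval, this condition is necessary even for a precision of $\varepsilon^{-O(1)}$ bits. Least squares over a single integer weight attains the minimax regression rate $n^{\frac{-2\beta}{2\beta+d}}$.
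\end{abstract}

\noindent\textbf{Introduction.}
Yarotsky \cite{Y} calls a family of activations superexpressive when, for each $d$, one architecture built from it gives a dense subset of $C([0,1]^d)$ as the weights vary. He proves that $\{\sigma,\fl\}$ has this property whenever $\sigma$ is analytic and non-polynomial on an interval. The proof uses a dense winding of a torus and gives no bound on the weights. Beknazaryan \cite{B} obtained a bound by designing a special $\sigma$, whose values at positive integers are fractional powers of $2$, so that an effective Kronecker theorem for algebraic numbers applies. By his Theorem 2, integer weights bounded by $Q$, with $\log Q=O(\varepsilon^{-d/\beta}\log(1/\varepsilon))$, suffice for uniform $\varepsilon$-approximation of $\beta$-H\"older functions, $\beta\leq1$.

Later bounds also rest on the formulas of particular activations. Fan, Li, Wang and Wang \cite{FLWW} use a reciprocal and the Chinese remainder theorem, and treat higher smoothness with $\log Q=O(\varepsilon^{-2d/\beta}\log(1/\varepsilon))$. Li, Shen, Yang and Zhang \cite{LSYZ} reach the optimal order $\varepsilon^{-d/\beta}$ for $\beta\leq1$ in $L^p$, $p<\infty$, with an activation glued from an exponential and a triangle wave. They also obtain the minimax regression rate, and transfer their bit bounds to a class of variants of this activation. Cheng, Wang and Wang \cite{CWW} reach the optimal number of bits for $\beta\leq 1$ in the uniform norm with an activation whose graph lists all the required tables. With an elementary activation their bound keeps the logarithm.

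We return to the generality of Yarotsky's theorem. Call $\sigma$ admissible if it is analytic on an interval on which $\sup|\sigma^{(k)}|\geq\exp(-k^{O(1)})$. Our main result, Theorem \ref{main}, gives weights of the optimal length $O(\varepsilon^{-d/\beta})$ for \emph{every} admissible $\sigma$ and every $\beta>0$, in the uniform norm. As in \cite{B}, only one integer depends on the target function. All weights can be made integers under two further conditions, which we verify for ten standard activations. Thus the theorem of \cite{B} holds without the logarithm, without the restriction on $\beta$, and without a designed activation. Theorem \ref{nec} shows that admissibility is the exact dividing line: an analytic activation used on a compact interval either achieves the optimal precision or achieves no polynomial precision at all. Our networks have more neurons than those of \cite{B} and \cite{CWW}, although still $O(d)$ for $\beta\leq1$, and their weights come from an existence argument.

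A general $\sigma$ has no addition formula or arithmetic structure to exploit. We use instead the nondivergence estimate of Kleinbock and Margulis \cite{KM}, which leads to a Kronecker theorem storing $N$ numbers with accuracy $\delta$ in an integer of $N\log_2(1/\delta)+N^{O(1)}$ bits. The second term is too large for the theorem to be applied to all grid values of a function. We therefore apply it to a small number of very long words, and cut the required digits out of these words with a few more tables of the same kind.

\bigskip
\noindent\textbf{An effective Kronecker theorem for analytic activations.}
We write $\phi(x)=x-\lfloor x\rfloor$ and $\|g\|_J=\sup_J|g|$, and $|J|$ is the Lebesgue measure of $J$. Throughout, $I$ is a compact interval with nonempty interior.

\begin{definition}
A function $\sigma:\RR\to\RR$ is admissible on $I$ if it is analytic on a neighbourhood of $I$ and there is $A>0$ such that $\|\sigma^{(k)}\|_I\geq\exp(-k^A)$ for all sufficiently large $k$.
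\end{definition}

Let $\sigma$ be admissible on $I$. Implied constants may depend on $\sigma$ and $I$. Fix $u_0$ and $r>0$ such that $[u_0-4r,u_0+4r]\subset I$ and $\sigma$ extends holomorphically to a neighbourhood of the disc $|z-u_0|\leq4r$. Put $I_0=[u_0-r,u_0+r]$.

We use the two-constants theorem in the following form. If $U\subset\mathbb{C}$ is a bounded domain, $J\subset U$ is a nondegenerate compact interval and $K\subset U$ is compact, then there is $\theta>0$ with $\|g\|_K\leq\|g\|_J^\theta$ for all holomorphic $g$ on $U$ with $|g|\leq1$. By Cauchy's estimate, $|\sigma^{(k)}|\leq C^{k+1}k!$ on a fixed complex neighbourhood of $I$. Hence
\begin{equation}\label{der}
\|\sigma^{(k)}\|_{I_0}\geq\exp(-N^{O(1)}),\qquad 0\leq k\leq N,\quad N\geq2.
\end{equation}

\begin{definition}[\cite{KM}]
A continuous function $g$ is $(C,\alpha)$-good on an open interval if, for every open subinterval $J$ and every $\eta>0$,
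$$\big|\{x\in J:|g(x)|<\eta\|g\|_J\}\big|\leq C\eta^\alpha|J|.$$
\end{definition}

This property is preserved by multiplication by constants and by taking the maximum of the moduli of finitely many functions. The next lemma is a standard inequality of Remez type. We include the proof because the dependence on $D$ matters.

\begin{lemma}\label{good}
Let $g\not\equiv0$ be holomorphic near the disc $|z|\leq2r$, and let $D\geq1$ satisfy $\|g\|_{[-r,r]}\geq e^{-D}\max_{|z|\leq2r}|g(z)|$. Then $g$ is $(100,1/(11D))$-good on $(-r,r)$.
\end{lemma}
\begin{proof}
We may assume that $r=1/2$ and $\max_{|z|\leq1}|g|=1$. Choose $x_0\in[-1/2,1/2]$ with $|g(x_0)|\geq e^{-D}$. Let $a_1,\dots,a_m$ be the zeros of $g$ in $|z|\leq3/4$, and write
$$g(z)=G(z)\prod_{j=1}^m\frac{z-a_j}{1-\bar a_jz},\qquad p(z)=\prod_{j=1}^m(z-a_j).$$
Then $|G|\leq1$. Each Blaschke factor has modulus at most $10/11$ at $x_0$, so $m\leq11D$. Harnack's inequality for $-\log|G|$ on $|z|<3/4$ gives $|G|\geq e^{-25D}$ on $|z|\leq1/2$, where also $5/8\leq|1-\bar a_jz|\leq11/8$. Thus $|g/p|$ varies on $[-1/2,1/2]$ by a factor of at most $e^{34D}$. Remez's inequality for the real polynomial $|p(x)|^2$ now gives
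$$\|g\|_J\leq e^{34D}(4|J|/|E|)^{11D}\|g\|_E$$
for every subinterval $J$ and every $E\subset J$ of positive measure. Take for $E$ the set where $|g|<\eta\|g\|_J$, and note that $4e^{34/11}<100$.
\end{proof}

On $\bigwedge^j\RR^k$ let $|\cdot|_\infty$ be the maximum of the moduli of the coordinates in the standard basis. The following is a one-dimensional case of Theorem 5.2 of \cite{KM}.

\begin{theorem}[Kleinbock and Margulis]\label{km}
Let $C,\alpha>0$, $0<\eta\leq\rho\leq1/k$ and $J=(-3^{-k}r,3^{-k}r)$, and let $h:(-r,r)\to GL_k(\RR)$ be continuous. Suppose that for every nonzero $v\in\bigwedge^j\ZZ^k$, $1\leq j\leq k$, the function $|h(\cdot)v|_\infty$ is $(C,\alpha)$-good on $(-r,r)$ and has supremum at least $\rho$ on $J$. Then
$$\Big|\Big\{w\in J:\min_{z\in\ZZ^k\setminus\{0\}}|h(w)z|_\infty<\eta\Big\}\Big|\leq kC6^k(\eta/\rho)^\alpha|J|.$$
\end{theorem}

We combine it with Banaszczyk's transference theorem \cite{Ba}: if all nonzero vectors of a lattice in $\RR^k$ have Euclidean length at least $\eta$, then every point of $\RR^k$ is within distance $k/(2\eta)$ of the dual lattice.

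\begin{theorem}\label{kron}
Let $\sigma$ be admissible on $I$ and let $A\geq1$. There is $c>0$ with the following property. Let $N\geq2$, $\delta\in(0,1)$, and suppose that $0,t_1,\dots,t_N\in[-1,1]$ have mutual distances at least $\exp(-N^A)$. Then there are $u\in I_0$ and $w\in[-r,r]$ such that for every $(b_1,\dots,b_N)\in\RR^N$ some $q\in\ZZ$ satisfies
$$|q|\leq e^{N^c}\delta^{-N},\qquad\dist\big(q\sigma(u+wt_i)-b_i,\ZZ\big)\leq\delta,\quad i=1,\dots,N.$$
\end{theorem}

The exponent of $\delta$ is best possible, since $(2\delta)^{-N}$ cubes of side $2\delta$ are needed to cover the torus.

\begin{proof}
\emph{Choice of $u$.} By \eqref{der} and Cauchy's estimate, Lemma \ref{good} applies to $\sigma^{(k)}(u_0+\cdot)$, $1\leq k\leq N$, with a common $D=N^{O(1)}$. So the set where $|\sigma^{(k)}|<(200N)^{-11D}\|\sigma^{(k)}\|_{I_0}$ occupies at most a fraction $1/(2N)$ of $I_0$. Hence there is $u\in I_0$ with
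\begin{equation}\label{u}
|\sigma^{(k)}(u)|\geq\exp(-N^{O(1)}),\qquad k=1,\dots,N.
\end{equation}

\emph{Linear independence.} Put $\gamma_i(w)=\sigma(u+wt_i)$ and $g_\lambda=\lambda_0+\sum_{i=1}^N\lambda_i\gamma_i$ for $\lambda\in\RR^{N+1}$. Let $|\lambda|_\infty=1$. Then $g_\lambda$ is holomorphic and $O(N)$ on $|w|\leq3r$. Differentiating in the inner weight, as in \cite{LLPS}, we get
$$g_\lambda(0)=\lambda_0+\sigma(u)\sum_{i=1}^N\lambda_i,\qquad g_\lambda^{(k)}(0)=\sigma^{(k)}(u)\sum_{i=1}^N\lambda_it_i^k,\quad k=1,\dots,N.$$
The matrix $(t_i^k)_{i,k=1}^N$ has entries in $[-1,1]$, and its determinant $\prod_it_i\prod_{i<j}(t_j-t_i)$ has modulus at least $\exp(-N^{A+2})$. By Cramer's rule and \eqref{u},
$$\max_{0\leq k\leq N}|g_\lambda^{(k)}(0)|\geq\exp(-N^{O(1)}).$$
Cauchy's estimate gives a lower bound of the same form for $\max_{|w|\leq r}|g_\lambda|$, and the two-constants theorem gives one for $\|g_\lambda\|_{[-r,r]}$. By Lemma \ref{good}, all $g_\lambda$ are $(100,\alpha)$-good on $(-r,r)$ with a common $\alpha=N^{-O(1)}$.

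From now on let $k=N+1$ and let $J$ be as in Theorem \ref{km}. The set where $|g_\lambda|<(200\cdot3^k)^{-1/\alpha}\|g_\lambda\|_{[-r,r]}$ has too small a measure in $(-r,r)$ to contain $J$. So there is $\rho=\exp(-N^{O(1)})\leq1/k$ with
\begin{equation}\label{rho}
\|g_\lambda\|_J\geq\rho|\lambda|_\infty,\qquad\lambda\in\RR^{N+1}.
\end{equation}

\emph{Choice of $w$.} Put $\eta=\rho(200k6^k)^{-1/\alpha}$, $\Omega=k/\eta=\exp(N^{O(1)})$ and $H=\Omega/\delta\geq1$. Define
$$h(w)(z_0,\dots,z_N)=\Big(H^N\Big(z_0+\sum_{i=1}^Nz_i\gamma_i(w)\Big),\frac{z_1}{H},\dots,\frac{z_N}{H}\Big).$$
We check the hypotheses of Theorem \ref{km} by the computation of \cite[Theorem 5.4]{KM}. Let $v\in\bigwedge^j\ZZ^k$ be nonzero, with coordinates $v_S$ indexed by the $j$-element sets $S\subset\{0,\dots,N\}$. The coordinates of $h(w)v$ are
$$H^{-j}v_S\quad\text{if }0\notin S,\qquad H^{N+1-j}\Big(v_S+\sum_{i\notin S}\pm v_{(S\cup\{i\})\setminus\{0\}}\gamma_i(w)\Big)\quad\text{if }0\in S.$$
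All of them are $(100,\alpha)$-good. Every coordinate of $v$ occurs in some expression of the second kind, so one of these expressions is $H^{N+1-j}g_\lambda$ with $\lambda\in\ZZ^{N+1}\setminus\{0\}$. Its norm on $J$ is at least $\rho$ by \eqref{rho}. Thus Theorem \ref{km} applies, and its exceptional set has measure at most $|J|/2$. Fix $w\in J$ outside this set.

\emph{Choice of $q$.} The lattice dual to $h(w)\ZZ^k$ consists of the points
$$\big(H^{-N}q,\ H(p_1-q\gamma_1(w)),\dots,H(p_N-q\gamma_N(w))\big),\qquad q,p_1,\dots,p_N\in\ZZ.$$
By transference, one of them is within $\Omega$ of $(0,-Hb_1,\dots,-Hb_N)$. For this point $|q\gamma_i(w)-b_i-p_i|\leq\Omega/H=\delta$ and $|q|\leq\Omega H^N=\Omega^{N+1}\delta^{-N}$.
\end{proof}

\noindent\textbf{Activations for integer weights.}
Integer weights cannot scale a signal down, so small numbers have to be produced by the activation. The following two conditions are sufficient for this. We do not claim that they are necessary.

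\begin{definition}
A function $\sigma$ is $\ZZ$-admissible if it is admissible on some interval and, for some $A\geq1$, the following hold.
\begin{itemize}
\item[(Z1)] For every $B\geq1$ there are integers $a_1,a_2,a_3$ of modulus at most $2^{AB}$ such that $2^{-AB}\leq|a_1\sigma(a_2)+a_3|\leq2^{-B}$.
\item[(Z2)] There is an arithmetic progression of integers $\mu_1,\mu_2,\dots$ such that, for every $N\geq2$, the numbers $0,\sigma'(\mu_1),\dots,\sigma'(\mu_N)$ have mutual distances at least $\exp(-N^A)$, and $\sigma$ is $C^2$ with $|\sigma'|,|\sigma''|\leq\exp(N^A)$ on $[\mu_i-1,\mu_i+1]$, $i\leq N$.
\end{itemize}
\end{definition}

\begin{proposition}\label{ex}
Let $\Lambda(x)=1/(1+e^{-x})$ and let $\Phi$ be the standard normal distribution function. The following are $\ZZ$-admissible: $e^x$, $\Lambda$, $\tanh$, $\arctan$, $\sin$, $e^{-x^2}$, softplus $\log(1+e^x)$, SiLU $x\Lambda(x)$, GELU $x\Phi(x)$, and ELU, which is $e^x-1$ for $x<0$ and $x$ otherwise.
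\end{proposition}
\begin{proof}
The exponential and ELU are clearly admissible on $[-2,-1]$. At $0$, the odd derivatives of $\sin$, $\tanh$ and $\arctan$ and the even derivatives of $e^{-x^2}$ and $e^{-x^2/2}$ are nonzero integers. Moreover $2\Lambda(x)=1+\tanh(x/2)$, softplus is a primitive of $\Lambda$, and $(xg)^{(k)}(0)=kg^{(k-1)}(0)$. So for each of the other eight functions and every large $k$, either $|\sigma^{(k)}(0)|\geq4^{-k}$ or $|\sigma^{(k+1)}(0)|\geq4^{-k}$. In the second case, Taylor's formula and Cauchy's estimate give, for $h=e^{-k^2}$ and large $k$,
$$|\sigma^{(k)}(h)-\sigma^{(k)}(0)|\geq4^{-k}h-e^{O(k\log k)}h^2\geq2e^{-k^3}.$$
Thus these functions are admissible on $[-1,1]$.

For all the functions except $\sin$, direct differentiation shows that on $(-\infty,-3]$ both $\sigma'$ and $\sigma''$ have constant sign and modulus between $e^{-Cx^2}$ and $C$. This gives (Z2) with $\mu_i=-3-i$. For all except $\sin$ and $\arctan$, the limit $\sigma(-\infty)$ is an integer, and $-\log|\sigma(x)-\sigma(-\infty)|$ has order $|x|$ or $x^2$ as $x\to-\infty$. This gives (Z1) with $a_1=1$, $a_3=-\sigma(-\infty)$, and $-a_2$ of order $B$ or $\sqrt B$.

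For the remaining cases we use Mahler's theorem \cite{M} that $|\pi-p/a|>a^{-42}$ for integers $p$ and $a\geq2$. Together with Dirichlet's theorem it gives integers $a,p$ of size $2^{O(B)}$ with $2^{-O(B)}\leq|a\pi-p|\leq2^{-B}$. The numbers $4a\arctan1-p$ and $\sin p$ then verify (Z1). It also gives $|\sin(j/2)|\geq(j+1)^{-O(1)}$ for integers $j\geq1$. Since $|\cos i|\geq|\sin2i|/2$ and $\cos i-\cos j=-2\sin\frac{i+j}2\sin\frac{i-j}2$, the sine satisfies (Z2) with $\mu_i=i$.
\end{proof}

\noindent\textbf{Network construction and approximation.}
A hidden neuron applies an activation to an affine function of the inputs and of neurons of earlier layers. The output is an affine function of the inputs and the neurons. Biases count as weights. A weight has \emph{length} at most $B$ if it belongs to $2^{-\lfloor B\rfloor}\ZZ\cap[-2^B,2^B]$. We treat two settings at once. In the \emph{integer setting}, $\sigma$ is $\ZZ$-admissible and all weights are integers. In the \emph{dyadic setting}, $\sigma$ is only admissible and the weights are dyadic rationals.

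In both settings a real constant $y$ with $|y|\leq2^B$ is available within $2^{-B}$, using weights of length $O(B)$. In the dyadic setting we round $y$. In the integer setting we take the nearest integer multiple of the number in (Z1), where $\sigma(a_2)$ is a constant neuron placed in the first layer. We denote such an approximation by $\tilde y$.

For $\beta,F>0$ put $\ell=\lceil\beta\rceil-1$. Let $\HH(F)$ be the set of $f\in C^\ell([0,1]^d)$ such that
$$\|\partial^\nu f\|_\infty\leq F\quad(|\nu|\leq\ell),\qquad|\partial^\nu f(\x)-\partial^\nu f(\y)|\leq F|\x-\y|_\infty^{\beta-\ell}\quad(|\nu|=\ell).$$
Every class considered in \cite{B} is contained in one of these. By the theorem of Kolmogorov and Tikhomirov \cite{KT}, the covering numbers satisfy
\begin{equation}\label{KT}
\log\mathcal{N}(\varepsilon,\HH(F),\|\cdot\|_\infty)\asymp\varepsilon^{-d/\beta},\qquad\varepsilon\to0.
\end{equation}
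The basic part of our network is a table of the form used in \cite{Y} and \cite{B}.

\begin{lemma}\label{table}
In either setting there is an integer $c=c(\sigma)\geq1$ with the following property. Let $N\geq2$, $\delta\in(0,1/2]$ and $B=N\log_2(1/\delta)+N^c$. There is a map $z:\{1,\dots,N\}\to[u_0-3r,u_0+3r]$, computed from $i$ and two constants by one layer of at most two neurons with weights of length $O(B)$, such that for all $y_1,\dots,y_N\in[0,1]$ some integer $q$ of length $O(B)$ satisfies
$$|\phi(q\sigma(z(i)))-y_i|\leq\delta,\qquad\dist(q\sigma(z(i)),\ZZ)\geq\delta/4,\qquad i=1,\dots,N.$$
In the dyadic setting $z$ is affine.
\end{lemma}
\begin{proof}
Take $t_i=i/N$ and $A=1$ in the dyadic setting, and $t_i=e^{-N^A}\sigma'(\mu_i)$ in the integer setting. Apply Theorem \ref{kron} with $A+1$ and $\delta/8$, and enlarge $c$ to an integer $c\geq A$. We get $u$, $w$ and the range $Q_0=e^{N^c}(8/\delta)^N=2^{O(B)}$. We choose $z$ so that
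\begin{equation}\label{z}
|z(i)-u-wt_i|\leq\min\{r,\ \delta/(8Q_0\|\sigma'\|_I)\}.
\end{equation}
In the dyadic setting it suffices to round the coefficients of $u+(w/N)i$. In the integer setting let $W$ be a large integer and $y=we^{-N^A}/W$, and take $|\tilde y-y|\leq W^{-2}$ and $|\tilde u-u|\leq W^{-1}$. By (Z2),
$$z(i):=\tilde u+W\big(\sigma(\mu_i+\tilde y)-\sigma(\mu_i)\big)=u+wt_i+O(e^{N^A}/W).$$
So \eqref{z} holds with $W=2^{O(B)}$. Here $\mu_i$ is an affine function of $i$ with integer coefficients.

Let $b_i$ be the point of $[\delta/2,1-\delta/2]$ nearest to $y_i$, and take $q$ from Theorem \ref{kron}. By \eqref{z}, $q\sigma(z(i))$ is within $\delta/4$ of $b_i$ modulo $1$. This gives both inequalities.
\end{proof}

Such a table occupies three layers: one for $z$, one for $\sigma(z)$ and one for $\lfloor q\sigma(z)\rfloor$.

From now on implied constants may also depend on $d,\beta,F$. Fix $s=c(\ell+2)$ and $L=(s+1)(\ell+1)$. The accuracy will be governed by an integer $R\geq4$. Put
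$$M=R^s,\qquad m=(R+1)^d,\qquad B_R=m^s\log R.$$
The first layer computes $\lfloor R^l\x\rfloor$ coordinatewise for $l=1,\dots,s+L$. The base $R$ digits
$$\xi_1=\lfloor R\x\rfloor,\qquad\xi_l=\lfloor R^l\x\rfloor-R\lfloor R^{l-1}\x\rfloor\quad(l\geq2)$$
belong to $\{0,\dots,R\}^d$. Each $\xi_l$ is determined by its \emph{address}
$$i_l=1+\sum_{k=1}^d(R+1)^{k-1}\xi_{l,k}\in\{1,\dots,m\}.$$

The next lemma describes a function by a bounded number of digits on each cell of side $1/M$. Encodings on two scales are familiar; see \cite{YZ} and \cite{LSYZ}.

\begin{lemma}\label{code}
There are integers $P=P(d,\ell,s)$ and $K=O(1)$ such that, for every $R\geq4$, there are functions $G_1,\dots,G_P:\{0,\dots,R-1\}\times[0,1]^d\to[-K,K]$ with the following properties. Each $G_p(\kappa,\x)$ depends on $\x$ only through at most $\ell+1$ addresses, whose indices depend only on $p,d,\ell,s$. For every $f\in\HH(F)$ there are maps $\kappa_p:\{1,\dots,m\}^s\to\{0,\dots,R-1\}$ such that, uniformly on $[0,1]^d$,
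$$f(\x)=\sum_{p=1}^PG_p\big(\kappa_p(i_1,\dots,i_s),\x\big)+O(B_R^{-\beta/d}).$$
If $\ell=0$, then $P=L+1$.
\end{lemma}
\begin{proof}
By Whitney's theorem, extend $f$ to $\RR^d$ with H\"older norm $O(1)$. The point $\ba=\lfloor M\x\rfloor/M$ is determined by $i_1,\dots,i_s$. Taylor's formula gives
$$f(\ba+\y/M)=\sum_{|\nu|\leq\ell}\lambda_\nu(\ba)\y^\nu+M^{-\beta}g_{\ba}(\y),\qquad\y\in[0,1]^d,$$
with $|\lambda_\nu(\ba)|\leq F$. The derivatives of $g_{\ba}$ of order at most $\ell$ vanish at $0$, and those of order $\ell$ have H\"older constant $O(1)$. So $g_{\ba}\in\HH(F')$ for a constant $F'$. We use the formula at $\y=M(\x-\ba)$.

By \eqref{KT} there are $g_0,\dots,g_{R-1}\in\HH(F')$, independent of $f$, which cover $\HH(F')$ with radius $O((\log R)^{-\beta/d})$. Since $|\y-\xi_{s+1}/R|_\infty\leq1/R$, there is $\kappa=\kappa(\ba)$ with
$$M^{-\beta}g_{\ba}(\y)=M^{-\beta}g_\kappa(\xi_{s+1}/R)+O\big(M^{-\beta}(\log R)^{-\beta/d}\big).$$
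The first term on the right defines $G_1$.

Expanding $(\lambda_\nu(\ba)+F)/(2F)\in[0,1]$ in base $R$, we get digits $\kappa_{\nu,l}(\ba)$ with
$$\lambda_\nu(\ba)=F\sum_{l=1}^L(2\kappa_{\nu,l}(\ba)-R+1)R^{-l}+O(R^{-L}).$$
Also $\y=\sum_{l=1}^L\xi_{s+l}R^{-l}+O(R^{-L})$. Substitute these sums into the Taylor polynomial and multiply out. Each resulting term is bounded by $F$ and is a fixed function of one digit $\kappa_{\nu,l}(\ba)$ and at most $\ell$ addresses. These terms define $G_2,\dots,G_P$, with the same digit repeated among the $\kappa_p$ when necessary. On tuples of addresses that do not occur, put $\kappa_p=0$. The error bound follows from $R^{-L}\leq M^{-\beta}R^{-\beta}$ and $m^s\leq2^{ds}M^d$.
\end{proof}

We now store all the digits $\kappa_p$ in one integer. Reading digits by a shift followed by floors is standard (see \cite{SYZ}), as is multiplication by finite differences of an activation (see \cite{LTR}). Here the shift factor is assembled from small tables.

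\begin{lemma}\label{memory}
In either setting there is a network with inputs $i_1,\dots,i_s$, five layers besides the constant neurons, and an architecture independent of $R$, with the following property. Some of its weights equal an integer $q$, and the others are fixed and have length $O(B_R)$. For any maps $\kappa_p:\{1,\dots,m\}^s\to\{0,\dots,R-1\}$, $p=1,\dots,P$, there is $q$ of length $O(B_R)$ for which the outputs are exactly $\kappa_p(i_1,\dots,i_s)$.
\end{lemma}
\begin{proof}
Identify $(i_2,\dots,i_s)$ with $j=\sum_{l=2}^s(i_l-1)m^{l-2}\in\{0,\dots,m^{s-1}-1\}$. Put $V=R^{P+1}$ and $E=V^{m^{s-1}}$. For $i=1,\dots,m$ define the following numbers in $[0,1]$:
$$\theta_1(i)=\sum_{j=0}^{m^{s-1}-1}V^{-j}\Big(\sum_{p=1}^P\kappa_p(i,j)R^{-p}+R^{-P-1}\Big),\qquad\theta_l(i)=\frac{V^{(i-1)m^{l-2}}}{E}\quad(2\leq l\leq s).$$
Consider
$$Y=E^{s-1}\theta_1(i_1)\cdots\theta_s(i_s)=V^j\theta_1(i_1).$$
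Its first $P+1$ base $R$ digits after the point are $\kappa_1(i_1,j),\dots,\kappa_P(i_1,j),1$. The digit $1$ ensures that $\dist(R^pY,\ZZ)\geq R^p/V$ for $0\leq p\leq P$. Hence every $\hat Y$ with $|\hat Y-Y|\leq1/(2V)$ satisfies $\dist(R^p\hat Y,\ZZ)\geq1/(2V)$ for these $p$, and
\begin{equation}\label{digits}
\kappa_p(i_1,j)=\lfloor R^p\hat Y\rfloor-R\lfloor R^{p-1}\hat Y\rfloor,\qquad p=1,\dots,P.
\end{equation}

It remains to compute such a $\hat Y$. Let $h=h_0E^{-s}$, where $h_0>0$ is a small constant. Using $s$ tables from Lemma \ref{table} with $N=m$ and $\delta=h^2$, we compute numbers $y_l\geq0$ with $|y_l-h\theta_l(i_l)|\leq h^2$. Since $s\geq c$, the weights of these tables have length
$$O(m\log(1/h)+m^c)=O(m^s\log R).$$
Only the multiplier $q$ of the first table depends on the maps $\kappa_p$.

Fix $v\in I_0$ with $\sigma^{(s)}(v)\neq0$ and take $|\tilde v-v|\leq h$. The fourth layer computes
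$$\Delta=\sum_{S\subset\{1,\dots,s\}}(-1)^{s-|S|}\sigma\Big(\tilde v+\sum_{l\in S}y_l\Big)=\int_0^{y_1}\!\!\cdots\!\int_0^{y_s}\sigma^{(s)}(\tilde v+t_1+\dots+t_s)\,dt_s\cdots dt_1.$$
For small $h_0$ all the arguments lie within $3r$ of $u_0$, and
$$\Delta=\sigma^{(s)}(v)h^s\theta_1(i_1)\cdots\theta_s(i_s)+O(h^{s+1}).$$
Let $W$ be an integer nearest to $E^{s-1}/(\sigma^{(s)}(v)h^s)$; its length is $O(B_R)$. Then
$$\hat Y:=W\Delta=Y+O(E^{s-1}h)=Y+O(h_0/E).$$
As $E\geq V$, the error is at most $1/(2V)$ if $h_0$ is small enough. The fifth layer computes the floors in \eqref{digits}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\sigma$ be $\ZZ$-admissible, for instance any function in Proposition \ref{ex}, and let $d\in\mathbb{N}$ and $\beta,F>0$. There are an architecture with activations $\{\sigma,\fl\}$, depending only on $\sigma$, $d$ and $\lceil\beta\rceil$, and a constant $C=C(\sigma,d,\beta,F)$ such that the following holds. For every $\varepsilon\in(0,1)$ there are $Q\in\mathbb{N}$ with
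$$\log_2Q\leq C\varepsilon^{-d/\beta}$$
and networks $Z_q$ of this architecture, $q\in\ZZ\cap[-Q,Q]$, such that:
\begin{enumerate}
\item every weight of $Z_q$ is an integer in $[-Q,Q]$, and either equals $q$ or does not depend on $q$;
\item $\|Z_q\|_\infty\leq C$ for all $q$;
\item for every $f\in\HH(F)$ there is $q$ with $\|Z_q-f\|_\infty\leq\varepsilon$.
\end{enumerate}
The architecture has at most nine hidden layers and, for $\beta\leq1$, at most $C(\sigma)d$ neurons. If $\sigma$ is only admissible, the same holds except that the weights other than $q$ are dyadic rationals of length at most $\log_2Q$.
\end{theorem}
\begin{proof}
The first layer contains the constant neurons and the floors that give the addresses. Layers $2$ to $6$ form the network of Lemma \ref{memory}, with outputs $\kappa_1,\dots,\kappa_P$.

For each $p$, the digit $\kappa_p$ and the addresses on which $G_p$ depends are enumerated by an affine map with integer coefficients, whose values form a set $\{1,\dots,N\}$ with $2\leq N\leq m^{\ell+2}$. Layers $7$ to $9$ contain, for each $p$, a table $T_p$ from Lemma \ref{table} which stores the values $(G_p+K)/(2K)$ with accuracy $R^{-L}$. These tables do not depend on $f$. Their weights have length
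$$O(m^{\ell+2}\log R+m^{c(\ell+2)})=O(B_R).$$
Define
$$Z_q=\sum_{p=1}^P(2KT_p-K).$$
Composing the affine maps between the parts keeps the weights integer (or dyadic) and of length $O(B_R)$. The number $q$ occurs only as the weight from one neuron of layer $3$ to neurons of layers $4$ and $5$. Each $T_p$ is a fractional part, so $|Z_q|\leq PK$ for every $q$.

By Lemmas \ref{code} and \ref{memory}, for every $f\in\HH(F)$ there is $q$ of length $O(B_R)$ with
$$\|Z_q-f\|_\infty\leq O(B_R^{-\beta/d})+2PKR^{-L}\leq C_1B_R^{-\beta/d}.$$
Take the least $R\geq4$ for which the right side is at most $\varepsilon$. Since $B_{R+1}/B_R$ is bounded, $B_R=O(\varepsilon^{-d/\beta})$. Finally, for $\beta\leq1$ the numbers $s$, $L$ and $P$ depend only on $\sigma$. So does the number of neurons other than the $d(s+L)$ floors of the first layer.
\end{proof}

The order of $\log Q$ cannot be improved for any activations. Indeed, an architecture with $W$ integer weights in $[-Q,Q]$ gives at most $(2Q+1)^W$ functions, so by \eqref{KT} it needs $W\log(2Q+1)\gtrsim\varepsilon^{-d/\beta}$.

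Connections that skip layers can be avoided. The input enters only through integer-valued neurons of the first layer, which the floor passes on unchanged. A copy of every neuron can therefore be recomputed in every later layer.

\bigskip
\noindent\textbf{Necessity of admissibility.}
The entire function $\sigma(x)=\sum_k2^{-2^k}x^k/k!$ satisfies $|\sigma^{(k)}(x)|\leq2^{-2^k}e^{|x|}$. It is admissible on no interval, although $\{\sigma,\fl\}$ is superexpressive by \cite{Y}. We show that such functions behave differently, in two models.

In the first model $\sigma$ is evaluated on $I$ with finite accuracy. A network with activations $\{\sigma,\fl\}$ \emph{approximates $f$ within $\varepsilon$ with precision $B$} if its weights have length at most $B$ and its uniform error stays at most $\varepsilon$ when $\sigma$ is replaced by any $\tilde\sigma:\RR\to\RR$ with $\|\tilde\sigma-\sigma\|_I\leq2^{-B}$.

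In the second model evaluation is exact, the weights are real and the activations are Lipschitz. The floor is replaced by the triangle wave $\tau(x)=\dist(x,2\ZZ)$, and $\sigma$ by $\sigma_I=\sigma\circ\pi_I$, where $\pi_I(x)$ is the point of $I$ nearest to $x$.

\begin{theorem}\label{nec}
Let $\sigma$ be analytic on a neighbourhood of $I$, and fix $d,\beta,F$. The following are equivalent.
\begin{itemize}
\item[(i)] $\sigma$ is admissible on $I$.
\item[(ii)] A fixed architecture with activations $\{\sigma,\fl\}$ approximates every $f\in\HH(F)$ within every $\varepsilon\in(0,1/2)$ with precision $B=O(\varepsilon^{-d/\beta})$.
\item[(iii)] Statement (ii) holds with $B=\varepsilon^{-O(1)}$.
\item[(iv)] A fixed architecture with activations $\{\sigma_I,\tau\}$ approximates every $f\in\HH(F)$ uniformly within every $\varepsilon\in(0,1/2)$ with real weights bounded by $2^B$, where $B=O(\varepsilon^{-d/\beta})$.
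\item[(v)] Statement (iv) holds with $B=\varepsilon^{-O(1)}$.
\end{itemize}
\end{theorem}

For the proof, a \emph{program of length $S$ and degree $k$} is a sequence of functions $z_1,\dots,z_S$ on $[0,1]^d$ in which each $z_j$ is a real polynomial of degree at most $k$ in $\x,z_1,\dots,z_{j-1}$, or the floor of such a polynomial. The following count is in the spirit of the complexity bound of Adamczewski and Konieczny \cite{AK} for generalised polynomials. We need its dependence on the degree.

\begin{lemma}\label{prog}
For every $S$ there is $C=C(S,d,\beta,F)$ such that, for all large $k$, some $f\in\HH(F)$ satisfies $\|z_S-f\|_\infty\geq k^{-C}$ for all programs of length $S$ and degree $k$.
\end{lemma}
\begin{proof}
Restrict a program to the points $(i/N,0,\dots,0)$, $i=1,\dots,N$, where $N\geq2$. Put
$$D=k^S,\qquad E=(D+1)^{S+1},\qquad H_0=N,\qquad H_j=EH_{j-1}^D.$$
Then $\log H_S\leq k^{O(1)}\log N$, with constants depending on $S$.

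Starting from $h_0(i)=i$, we construct integer sequences $h_j(i)$ with $|h_j|\leq H_j$ such that $z_j$ is a real polynomial of degree at most $k^j$ in $h_0,\dots,h_j$. By induction, the polynomial used in step $j$ has the form $\sum_\nu\lambda_\nu h^\nu$, with at most $E$ monomials $h^\nu$ of degree at most $k^j$ in $h_0,\dots,h_{j-1}$. If no floor is taken, put $h_j=0$. Otherwise, as the $h^\nu$ are integers,
$$z_j=\sum_\nu\lfloor\lambda_\nu\rfloor h^\nu+h_j,\qquad\text{where }h_j:=\Big\lfloor\sum_\nu\phi(\lambda_\nu)h^\nu\Big\rfloor,$$
and $|h_j|\leq H_j$.

Any $T$ affine functions on $\RR^E$ have at most $(2T+1)^E$ sign vectors in $\{-1,0,1\}^T$. Given $h_0,\dots,h_{j-1}$, the sequence $h_j$ is determined by the signs of $\sum_\nu\phi(\lambda_\nu)h^\nu(i)-t$ for $i\leq N$ and integers $|t|\leq H_j$. These are $N(2H_j+1)$ affine functions of the numbers $\phi(\lambda_\nu)$. Hence there are at most $N^{k^{O(1)}}$ possibilities for $(h_0,\dots,h_S)$. For each of them, $z_S$ has at most $(2N+1)^E$ sign vectors. So all programs together give at most $N^{k^{C_1}}$ sign vectors, for an integer $C_1=C_1(S)$.

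For $N=k^{C_1+1}$ and large $k$ this is less than $2^N$, so some $(\omega_i)\in\{-1,1\}^N$ is missed. Let $\psi$ be smooth and supported in $(-1/2,1/2)$, with $\psi(0)=1$. For a small constant $c_0>0$ the function
$$f(\x)=c_0N^{-\beta}\sum_{i=1}^N\omega_i\psi(Nx_1-i)$$
belongs to $\HH(F)$. Every program differs from it by at least $c_0N^{-\beta}$ at one of the $N$ points.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nec}]
Clearly (ii) implies (iii) and (iv) implies (v).

\emph{(i) implies (ii).} Let $Z$ be the dyadic network constructed for $f$ and $\varepsilon$ in Theorem \ref{main}, with weights of length $B=O(\varepsilon^{-d/\beta})$. By Lemma \ref{table} and the proof of Lemma \ref{memory}, all arguments of $\sigma$ lie within $3r$ of $u_0$. All arguments of floors after the first layer are at distance at least $2^{-O(B)}$ from $\ZZ$. Perturb $\sigma$ on $I$ by at most $2^{-C'B}$, where $C'$ is a large constant. By induction on the layers, no floor changes its value, all arguments of $\sigma$ stay in $I$, and every other neuron changes by at most $2^{O(B)-C'B}$. So the error is at most $2\varepsilon$, and we replace $\varepsilon$ by $\varepsilon/2$.

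\emph{(i) implies (iv).} If $\dist(z,\ZZ)\geq\eta$, then
$$\chi(z)=\frac12\Big(1-\frac{\tau(z+\eta)-\tau(z)}{\eta}\Big)$$
is $0$ for even $\lfloor z\rfloor$ and $1$ for odd $\lfloor z\rfloor$. Therefore $\lfloor z\rfloor=z-\tau(\tau(z)-\chi(z))$. Replace every floor in $Z$ by this expression, with $\eta=2^{-C'B}$ and $C'$ large, and replace $\sigma$ by $\sigma_I$. The new network $Z'$ agrees with $Z$ at every point whose coordinates are all at distance at least $\eta$ from the grid $R^{-s-L}\ZZ$.

We remove the remaining points by a median of shifts, a device from \cite{LuSYZ}. Put
$$\x^{(j)}=(1-6d\eta)\x+3j\eta(1,\dots,1)\in[0,1]^d,\qquad j=0,\dots,2d.$$
For large $C'$ we have $(6d+2)\eta<R^{-s-L}$ and $|f(\x^{(j)})-f(\x)|\leq\varepsilon$. Each coordinate is then closer than $\eta$ to the grid for at most one $j$. So at least $d+1$ of the $2d+1$ values $Z'(\x^{(j)})$ are within $2\varepsilon$ of $f(\x)$, and so is their median. The median is a fixed composition of affine maps and absolute values, and $|z|=W\tau(z/W)$ for $|z|\leq W$. It is enough to take $W=2^{O(B)}$.

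\emph{Each of (iii) and (v) implies (i).} Let $p$ be the Taylor polynomial of $\sigma$ of degree $k-1$ at a point of $I$. Then
\begin{equation}\label{tay}
\|\sigma-p\|_I\leq e^{|I|}\|\sigma^{(k)}\|_I.
\end{equation}
Replace $\sigma$ by $p$ in case (iii), and $\sigma_I$ by $p\circ\pi_I$ in case (v). Every network of the given architecture becomes a program of degree $k$ and of a length $S$ independent of $k$. In case (v) this holds because $\tau(z)=|z-2\lfloor(z+1)/2\rfloor|$, the map $\pi_I$ is an affine combination of two absolute values, and $|z|=z(1+2\lfloor z/W\rfloor)$ for $|z|<W$.

Take $C$ and $f$ from Lemma \ref{prog}, and consider the network that approximates $f$ within $\varepsilon=k^{-C}/3$. For this network $B=k^{O(1)}$. In case (iii) we must have $\|\sigma-p\|_I>2^{-B}$, since otherwise the program would be within $\varepsilon$ of $f$. In case (v) the activations $\sigma_I$ and $\tau$ are Lipschitz, so the replacement changes the output by at most $2^{O(B)}\|\sigma-p\|_I$. This quantity must be at least $2\varepsilon$. In both cases $\|\sigma-p\|_I\geq\exp(-k^{O(1)})$ for all large $k$, and \eqref{tay} gives (i).
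\end{proof}

On bounded sets, a fixed number of neurons with the activation of \cite{LSYZ} compute both $\tau$ and $\sigma_I$ for $\sigma(x)=2^x-1$ and $I=[-2,-1]$. So, as one special case, (iv) extends the fixed-size bound of that paper from $L^p$ and $\beta\leq1$ to the uniform norm and all $\beta>0$.

\bigskip
\noindent\textbf{Application to least squares regression.}
Suppose that we observe $n\geq2$ independent copies $(\mathbf{X}_i,Y_i)$ of $(\mathbf{X},f_0(\mathbf{X})+\epsilon)$. Here $f_0\in\HH(F)$, the vector $\mathbf{X}$ has an arbitrary distribution on $[0,1]^d$, and $\epsilon$ is standard normal and independent of $\mathbf{X}$. Take the networks $Z_q$ of Theorem \ref{main} with $\varepsilon=n^{-\frac{\beta}{2\beta+d}}$, and let $\hat q$ minimize $\sum_i(Y_i-Z_q(\mathbf{X}_i))^2$ over the integers $|q|\leq Q$. We bound the prediction error by the usual exponential moment argument for finite classes.

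Put $g_q=Z_q-f_0$ and $\|g_q\|^2=\EX g_q(\mathbf{X})^2$. By Theorem \ref{main}, $|g_q|\leq D$ for a constant $D$. The integer $\hat q$ minimizes
$$S_q=\sum_{i=1}^n\big(g_q(\mathbf{X}_i)^2-2\epsilon_ig_q(\mathbf{X}_i)\big).$$
Let $c_1=(1-e^{-D^2/8})/D^2$. Integrating over the noise and using $e^{-t/8}\leq1-c_1t$ on $[0,D^2]$, we get
$$\EX e^{-S_q/4}=\big(\EX e^{-g_q(\mathbf{X})^2/8}\big)^n\leq e^{-c_1n\|g_q\|^2}.$$
By Jensen's inequality,
$$\EX\big[c_1n\|g_{\hat q}\|^2-S_{\hat q}/4\big]\leq\log\sum_{|q|\leq Q}\EX e^{c_1n\|g_q\|^2-S_q/4}\leq\log(2Q+1).$$
Also $\EX S_{\hat q}\leq\min_q\EX S_q\leq n\varepsilon^2$. Since $\log(2Q+1)=O(n^{\frac{d}{2\beta+d}})$, for $\mathbf{X}$ independent of the sample we obtain
$$\EX\big[(Z_{\hat q}(\mathbf{X})-f_0(\mathbf{X}))^2\big]\leq\frac1{c_1}\Big(\frac{\varepsilon^2}4+\frac{\log(2Q+1)}n\Big)\leq C(\sigma,d,\beta,F)\,n^{\frac{-2\beta}{2\beta+d}}.$$
This is the minimax rate \cite{St}, without the factor $\log_2n$ of \cite{B}. It holds for every admissible activation and every $\beta>0$.

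\end{document}
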